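# Limits of Iterated Di4C Distillation for Masked Diffusion under Exact Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Di4C (Hayakawa et al., 2025) distills an $N$-step discrete diffusion sampler into a student that captures correlations between dimensions. Its guarantee inherits the teacher's $O(1/N)$ total variation error, and its authors suggest repeating the distillation as a way forward. We study how far repetition can go for masked diffusion. We assume data with full support, an initial teacher with exact marginals, and unrestricted students that minimize the population losses without the optional datapoint loss.

(i) The rounds converge. For fixed dimension $D\ge3$ and a uniform time grid, the limit has error $O(N^{-\gamma}\log^{D-3}N)$, where $\gamma\in(0,2]$ is an explicit spectral gap of the data. For each $\gamma\in(0,2)$, a mixture of two product distributions has error $\Omega(N^{-\gamma})$. Iteration can therefore raise or lower the order of accuracy.

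(ii) There are data for which the teacher is arbitrarily accurate but the limit concentrates on one unlikely sequence.

(iii) Without the auxiliary marginal loss, $O(\log(D/\epsilon))$ timesteps and rounds give error $\epsilon$ for spectrally independent spin systems with bounded degree and marginals bounded below. This is optimal for the sum of timesteps and rounds. A single round can need $\Omega(\sqrt{D/\epsilon})$ timesteps.

## 1 Introduction

Discrete diffusion samplers usually draw the coordinates of each step independently (Austin et al., 2021; Sahoo et al., 2024). Hayakawa et al. (2025, Theorem 1) showed that, with exact marginals, this costs $O(1/N)$ in total variation over $N$ steps, and that the rate is tight. Their method, Di4C, trains a mixture of product distributions to reproduce the composition of these steps. Their Theorem 2 bounds the distance from the student to that composition. A perfect student thus has exactly the teacher's error.

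Di4C can be run again with the student as the new teacher. The authors report gains from a second round on masked diffusion language models, and they name iteration as a direction for future work. Their theory does not say what further rounds do. It is natural to guess that exact distillation leaves the output distribution unchanged after the first round.

This guess is false. A teacher step predicts a clean sequence and then hides most of it again, so later rounds resample parts of earlier predictions. We show that the rounds run a nested family of Gibbs samplers. The outcome depends on whether these samplers forget the error made at the lowest noise level. Under the assumptions in the abstract, our contributions are the following.

**Sharp order of the limit.** On a uniform grid, the limit of the rounds has error at most $N^{-\gamma}$ up to logarithms, where $\gamma$ is determined by the conditional correlation matrices of the data. Every exponent in $(0,2)$ is attained (Theorem 1). For example, the three-bit distribution
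$$q_\alpha=\tfrac12\,\mathrm{Bern}(\alpha)^{\otimes3}+\tfrac12\,\delta_{111},\qquad 0<\alpha<1, \tag{1}$$
has teacher error $\Theta(1/N)$ and limiting error $\Theta(N^{-4\alpha/(1+\alpha)})$. Iteration improves the order exactly when $\alpha>1/3$.

**Collapse under perfect training.** If the data may depend on $N$, iteration can take the error from nearly zero to nearly one (Theorem 2). Neither sampling noise nor limited capacity is involved.

**An optimal exponential gain in high dimension.** Suppose that the data satisfy an entropy contraction condition and the marginal loss is not used. On a geometric grid, the error then decays exponentially in the smaller of the numbers of timesteps and rounds. A lower bound valid for every grid shows that the resulting logarithmic count is optimal (Theorem 3).

Section 2 sets up the problem, and Section 3 identifies the limit. Section 4 states the main results. Sections 5 and 6 discuss related work and limitations. The appendices contain the full proofs.

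## 2 Preliminaries

### 2.1 Masked diffusion models

Let $\mathcal S$ be a finite set with $|\mathcal S|\ge2$. Throughout, the data distribution $q$ on $\mathcal S^D$ satisfies $q_{\min}:=\min_z q(z)>0$. At time $t\in[0,1]$, each coordinate is masked independently with probability $t$.

For a partially masked state $x$, let $M(x)$ be the set of masked coordinates and let $m(x)=|M(x)|$. Let $\mu_x$ be the law under $q$ of these coordinates given the visible ones. We write $\nu^A$ for the marginal of $\nu$ on $A$, and $x\oplus z^A$ for the state obtained by revealing the values $z^A$. The product model with exact marginals is $\bar\mu_x=\bigotimes_{d\in M(x)}\mu_x^d$.

Fix timesteps $0=t_0<\dots<t_N=1$ and put $r_n=t_{n-1}/t_n$. A *denoiser* $p_n$ at time $t_n$ assigns to each state a distribution $p_n(\cdot|x)$ on $\mathcal S^{M(x)}$. One step of analytical sampling draws $z\sim p_n(\cdot|x)$ and moves to $x\oplus z^A$. The set $A\subseteq M(x)$ is drawn independently of $z$, with probability
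$$w_n(A)=(1-r_n)^{|A|}\,r_n^{\,m(x)-|A|}.$$
For a mixture denoiser, this is the same as drawing a component and taking its product step, as Di4C does.

### 2.2 Iterated Di4C

The consistency target at time $t_n$ is one step of the teacher $p$, followed by the student $p'$ at time $t_{n-1}$:
$$T_n[p',p](z|x)=\sum_{A\subseteq M(x)}w_n(A)\;p^A(z^A|x)\;p'\big(z^{M(x)\setminus A}\,\big|\,x\oplus z^A\big). \tag{2}$$

Di4C uses its distillation loss up to a cutoff time $\delta=t_\ell$ and its consistency loss above it. No gradient passes through the target. An auxiliary marginal loss, to which we give weight $\beta\ge0$, ties the student's marginals to those of the current teacher. We take $\ell=1$ unless stated otherwise.

Mixtures of products can represent every distribution, so we let the student be an arbitrary denoiser at each time. The losses can then be minimized state by state. For $n\le\ell$, the minimizer copies the teacher. The student of round $k$ is therefore defined by
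$$p_n^{(k)}(\cdot|x)=\bar\mu_x\qquad\text{if }k=0\text{ or }n\le\ell, \tag{3}$$
and otherwise by
$$p_n^{(k)}(\cdot|x)=\arg\min_\nu\Big\{D_{\rm KL}\big(T_n[p^{(k)}_{n-1},p^{(k-1)}_n](\cdot|x)\,\big\|\,\nu\big)+\beta\sum_{d\in M(x)}D_{\rm KL}\big(p_n^{(k-1),d}(\cdot|x)\,\big\|\,\nu^d\big)\Big\}. \tag{4}$$
For $\beta=0$, this is
$$p_n^{(k)}=T_n\big[p^{(k)}_{n-1},\,p^{(k-1)}_n\big]. \tag{5}$$

Theorem 2 of Hayakawa et al. concerns $\beta=0$ and $\ell=1$. The objective in their main language experiments corresponds to $\beta=1$, $t_n=n/1024$ and $\ell=20$.

Let $e_N^{(k)}$ be the total variation distance between $q$ and $p_N^{(k)}(\cdot|x)$ at the fully masked state. For $\beta=0$, the first student equals the $N$-step teacher. That sampler is exact whenever no two coordinates are revealed in the same step. On the uniform grid $t_n=n/N$, the teacher's error is thus at most
$$\tbinom D2\big/N. \tag{6}$$

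## 3 Iterated Di4C as nested Gibbs sampling

### 3.1 The limit of the rounds

Consider the fixed-point equations
$$p_n^*(\cdot|x)=\bar\mu_x\quad(n\le\ell),\qquad p_n^*=T_n[p^*_{n-1},p^*_n]\quad(n>\ell). \tag{7}$$

Fix $n>\ell$ and a state $x$ with $m\ge1$ masks. Define a Markov kernel $K$ on $\mathcal S^{M(x)}$ as follows. Draw $A\sim w_n$ conditioned to be nonempty, keep $z^A$, and redraw the other coordinates from $p^*_{n-1}(\cdot|x\oplus z^A)$. Then (7) says that $\nu=p_n^*(\cdot|x)$ solves
$$\nu=r_n^m\,p^*_{n-1}(\cdot|x)+(1-r_n^m)\,\nu K.$$
The right side is a contraction in $\nu$, so the unique solution is
$$p_n^*(\cdot|x)=\sum_{j\ge0}r_n^m(1-r_n^m)^j\;p^*_{n-1}(\cdot|x)K^j. \tag{8}$$
Each noise level therefore runs a block Gibbs sampler for a geometric number of updates, using the level below for its conditionals.

**Proposition 1 (The rounds converge).** *For every grid, cutoff and $\beta\ge0$, we have $p_n^{(k)}\to p_n^*$ as $k\to\infty$. If $\beta=0$ and the grid is uniform, then*
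$$\max_x D_{\rm KL}\big(p_N^*(\cdot|x)\,\|\,p_N^{(k)}(\cdot|x)\big)\le C\,N^{2D}(1+2^{-D})^{-k},$$
*where $C$ depends only on $q$.*

The proof is in Appendix B.1. The limit does not depend on $\beta$, because the marginal loss refers to a teacher that changes in every round. We write $e_N^*$ for the error of the limit.

### 3.2 A spectral gap of the data

Let $\Pi_A$ denote conditional expectation given $z^A$ in $L^2(\mu_x)$. Let $\eta(x)$ be the largest eigenvalue of
$$B_x=\sum_{d\in M(x)}\Pi_{\{d\}}$$
on functions of mean zero. For bits, $\eta(x)$ is the largest eigenvalue of the correlation matrix of $\mu_x$. In general, $\eta(x)-1$ is the top eigenvalue of the influence matrix used in the theory of spectral independence (Anari et al., 2020; Blanca et al., 2021).

For $D\ge3$, define
$$\gamma(q)=\min_{x:\ m(x)\ge3}\big(m(x)-\eta(x)\big).$$
We have $\eta(x)\ge1$, so $\gamma(q)\le2$. By full support, a function fixed by two different $\Pi_{\{d\}}$ is constant, so $\gamma(q)>0$.

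## 4 Theoretical analysis

### 4.1 The spectral gap sets the worst-case order of the limit

**Theorem 1 (Sharp order on uniform grids).** *Let $D\ge3$, $t_n=n/N$, $1\le\ell\le N$ and $\delta=\ell/N$. The constants $C,c>0$ below depend only on $q$.*

*(a) For every $q$ with full support and $\gamma=\gamma(q)$,*
$$e_N^*\le C\Big(\delta^2+\frac{\delta^\gamma}{\ell}\big(1+\log(1/\delta)\big)^{D-3}\Big).$$

*(b) For every $\gamma\in(0,2)$, there is a mixture $q$ of two product distributions on $\{0,1\}^D$, with full support and $\gamma(q)=\gamma$, such that for all $N$ and $\ell$,*
$$e_N^*\ge c\Big(\delta^2+\frac{\delta^\gamma}{\ell}\Big).$$

*(c) For the same $q$, with $\beta=0$ and $\ell=1$, we have $e_N^{(k)}\ge c\,2^{-k}/N$ for all $k\ge1$ and $N\ge2$.*

*Proof (sketch).* At a state with $m$ masks, passing from level $n-1$ to level $n$ discards about a fraction $m/n$ of the old error. It also feeds back $B_x/n$ times the current error, because newly revealed values come from the model itself. Errors in the marginals therefore decay at least like $n^{-(m-\eta(x))}$, apart from what smaller states contribute. States with at most two masks have exact marginals, which explains the restriction $m\ge3$.

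For (1), the deficits in the first two moments satisfy a linear system with nonnegative coefficients. The slowly decaying term therefore cannot cancel. Appendices B.2 and B.3 give the full proofs. ∎

With $\ell=1$, parts (a) and (b) give the order $N^{-\gamma}$. They match up to constants for $D=3$ and up to logarithms for larger $D$. If $\gamma(q)>1$ and $\beta=0$, Proposition 1 shows that $O(\log N)$ rounds beat the rate $1/N$ by a power of $N$. Part (c) shows that $\Omega(\log N)$ rounds are needed for any such gain in the example.

If $\gamma<1$, no cutoff repairs the example. Since $\delta^\gamma/\ell=\delta^{\gamma-1}/N$, part (b) gives $e_N^*\ge cN^{-2/(3-\gamma)}$ for every $\ell$, which is worse than (6) for large $N$. A large cutoff does limit the damage. By part (a), the choice $\ell=\lceil N^{2/3}\rceil$ gives $e_N^*=O(N^{-2/3})$ for every fixed $q$ with full support.

### 4.2 Exact training can collapse an accurate teacher

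The constants in Theorem 1 depend on the data. The next result shows that for $\ell=1$ there is no guarantee that is uniform over data, as (6) is for the teacher.

**Theorem 2 (Collapse onto a rare sequence).** *For every $\epsilon\in(0,1/2)$ there is $D=O(\epsilon^{-1}\log\epsilon^{-1})$ with the following property. For every $N\ge2$, there is a mixture $q$ of two product distributions on $\{0,1\}^D$, with full support, such that on the uniform grid with $\ell=1$:*

- *the $N$-step teacher has error at most $\binom D2/N$;*
- *the all-zero sequence has probability at most $\epsilon$ under $q$;*
- *the limit $p_N^*$ generates that sequence with probability at least $1-\epsilon$.*

The proof is in Appendix B.4. The product model at time $t_1$ creates a few stray zeros. Under the data, a single zero identifies the rare component, so the Gibbs updates spread it to the whole sequence. The teacher almost never reaches time $t_1$ with everything masked, but (8) passes the prediction for that state up to every higher level.

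### 4.3 Logarithmically many timesteps and rounds are optimal under entropy contraction

We now let the dimension grow and choose the grid freely.

**Assumption A.** There is $\kappa\in(0,1)$ such that, for every state $x$ with $m=m(x)\ge2$ and every distribution $\nu$ on $\mathcal S^{M(x)}$,
$$\frac1{2^m-1}\sum_{\emptyset\ne A\subseteq M(x)}D_{\rm KL}(\nu^A\|\mu_x^A)\le(1-\kappa)\,D_{\rm KL}(\nu\|\mu_x).$$

Consider a spin system (a pairwise Markov random field) with maximum degree $\Delta$, with $\mu_x^d(a)\ge b$ for all $x,d,a$, and with $\max_x\eta(x)\le\eta_0$. By a theorem of Blanca et al. (2021), it satisfies Assumption A with $\kappa=\kappa(\Delta,b,\eta_0)$; see Appendix A.3.

**Theorem 3 (Timesteps and rounds in high dimension).** *Let $\beta=0$ and $\ell=1$.*

*(a) Suppose that $q$ has full support and satisfies Assumption A. Put $s=8\log^2(8/\kappa)$. On the grid $t_n=2^{n-N}$, $n\ge1$, the output distribution of round $k$ satisfies*
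$$D_{\rm KL}\big(p_N^{(k)}\,\|\,q\big)\le D^{s}\log(1/q_{\min})\,(1-\kappa/2)^{\min\{N-1,\,k\}}.$$

*(b) For each $D\ge2$, there is a binary spin system with $\Delta=1$, $b=1/4$ and $\eta_0=3/2$ such that, on every grid, $e_N^{(k)}\le\epsilon\le1/2$ implies*
$$\binom{N+k-1}{k}\ge\frac18\sqrt{\frac{\lfloor D/2\rfloor}{\epsilon}}.$$

The proof is in Appendix B.5. For the spin systems above, $\log(1/q_{\min})\le D\log(1/b)$. By Pinsker's inequality, $N=k=O(\log(D/\epsilon))$ then gives error $\epsilon$. The binomial coefficient is at most $2^{N+k}$, so part (b) forces $N+k\ge\frac12\log_2(D/\epsilon)-O(1)$.

For $k=1$, part (b) gives $N=\Omega(\sqrt{D/\epsilon})$. On this class, iteration therefore reduces the number $Nk$ of fitted denoisers from polynomial to polylogarithmic. Remark 1 shows that part (a) tolerates inverse-polynomial training errors that hold uniformly over states.

## 5 Related work

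**Errors of factorized samplers.** Following Hayakawa et al. (2025), information-theoretic bounds and optimal schedules for masked diffusion were obtained by Li and Cai (2025), Chen et al. (2025), Lavenant and Zanella (2025), and Secchi and Zanella (2026). These describe the product sampler, and hence the first round. Theorem 3(b) shows that no choice of time grid gives that sampler the rate of Theorem 3(a). Ahmed et al. (2026) prove lower bounds on the number of mixture components, a resource that we leave unrestricted.

**Repeated distillation.** Deschenaux and Gulcehre (2025) and Yoo et al. (2025) train factorized models over several rounds. Amin et al. (2026) identify the fixed point of a factorized consistency loss built from the true reverse process. In our setting, the reverse step comes from the previous student.

The closest analysis is by Han (2026), who studies retraining a masked diffusion model on its own parallel samples. Under perfect learning, that loop damps interactions near independence for state-independent schedules, and it can amplify rare contexts. Theorem 2 uses a related amplification effect. The Di4C loop is different because it keeps joint predictions at each noise level and has a fixed boundary condition. We know of no earlier result on its limit or its order of accuracy.

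**Denoisers and Gibbs samplers.** Bengio et al. (2013) showed that alternating corruption and exact denoising recovers the data distribution. Alternating bridges and Markov models also appears in iterative Markovian fitting (Shi et al., 2023). Spectral independence is due to Anari et al. (2020), and the block factorization of entropy that we use is from Caputo and Parisi (2021) and Blanca et al. (2021). Recursive simulation of block updates is a known tool in sampling (see Chen and Feng, 2024). Here such a recursion arises from the Di4C losses.

## 6 Conclusion

With exact training, iterating Di4C changes the accuracy of a masked diffusion model. On uniform grids, the worst-case order of the limit is a spectral gap of the data and can be any number between zero and two. On geometric grids, entropy contraction gives an exponential gain when the marginal loss is omitted. Without a condition on the data, the limit can collapse.

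Our students are unrestricted and depend on time. The language model of Hayakawa et al. is a finite network without time conditioning, trained with Monte Carlo losses from an inexact teacher, so our theorems do not predict its measured performance. We give no bounds on network size or sample complexity. The lower bound in Theorem 1 is for an explicit family, and we do not know whether almost every $q$ attains its exponent $\gamma(q)$. The datapoint loss and other forward processes also remain open.

## Appendix A. Auxiliary results

### A.1 Independent blocks and states with two masks

**Lemma 1.** *Let $\beta=0$.*

*(a) If $q$ is a product over blocks of coordinates, then $p_n^{(k)}$ and $p_n^*$ are the products of the corresponding denoisers for the blocks.*

*(b) If $m(x)\le1$, then $p_n^{(k)}(\cdot|x)=\mu_x$. If $m(x)=2$, then*
$$p_n^{(k)}(\cdot|x)=(1-\pi_n^{(k)})\mu_x+\pi_n^{(k)}\bar\mu_x,$$
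*where $\pi_n^{(k)}=1$ if $k=0$ or $n\le\ell$, and otherwise*
$$\pi_n^{(k)}=r_n^2\,\pi_{n-1}^{(k)}+(1-r_n)^2\,\pi_n^{(k-1)}. \tag{9}$$
*In particular, the one-coordinate marginals at these states are exact.*

*(c) On the uniform grid, for $n\ge\ell$, the limit of $\pi_n^{(k)}$ is*
$$\pi_n^*=\frac{\ell(\ell+1)}{n(n+1)}\in\big[(\ell/n)^2,\ 2(\ell/n)^2\big].$$

*Proof.* The initial values (3) factorize over blocks. Under $w_n$, the intersections of $A$ with different blocks are independent, so (2) preserves factorization. With Proposition 1, this proves (a).

Part (b) follows by induction on $n+k$. With one mask, (2) is a mixture of two copies of $\mu_x$. With two masks, a term with $|A|=1$ multiplies an exact marginal by an exact conditional, and so gives $\mu_x$. The terms $A=\emptyset$ and $A=M(x)$ give (9).

For (c), the limit of (9) with $r_n=1-1/n$ is $\pi_n^*=\frac{n-1}{n+1}\pi^*_{n-1}$, and $\pi^*_\ell=1$. ∎

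### A.2 A discrete Gronwall inequality

**Lemma 2.** *Let $0<a\le m$. Suppose that $0\le y_n\le C_0$ for $n\ge\ell$, and that for $n>\ell$,*
$$y_n\le\Big(1-\frac1n\Big)^m y_{n-1}+\Big(\frac{m-a}n+\frac{C_0}{n^2}\Big)y_n+\frac{s_n}n,\qquad s_n\ge0.$$
*Then, with $C$ depending only on $m$ and $C_0$,*
$$y_n\le C\Big[\Big(\frac\ell n\Big)^a\Big(y_\ell+\frac1\ell\Big)+\sum_{j=\ell+1}^n\Big(\frac jn\Big)^a\frac{s_j}j\Big].$$

*Proof.* Choose $n_0\ge2$ such that $m/n+C_0/n^2\le1/2$ for $n>n_0$. For $n>\max\{\ell,n_0\}$, move the term in $y_n$ to the left and expand logarithms to second order. This gives
$$y_n\le e^{C/n^2}\Big(\frac{n-1}n\Big)^ay_{n-1}+\frac{2s_n}n.$$
Iterate from $\max\{\ell,n_0\}$, using $\sum n^{-2}<\infty$. If $\ell<n_0$, the remaining values satisfy $y_n\le C_0\le C(\ell/n)^a/\ell$ for $\ell\le n\le n_0$. ∎

### A.3 Spin systems satisfy Assumption A

We use Blanca et al. (2021, Theorem 1.7), stated here in terms of divergences. Let $\mu$ be a spin system on a vertex set $V$, possibly with a boundary condition, with the bounds $\Delta,b,\eta_0$ of Section 4.3. There is $C_1=C_1(\Delta,b,\eta_0)\ge1$ such that, for every random subset $W\subseteq V$ and every distribution $\nu$,
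$$\min_{v\in V}\mathbb P(v\in W)\cdot D_{\rm KL}(\nu\|\mu)\le C_1\,\mathbb E\big[D_{\rm KL}(\nu\|\mu)-D_{\rm KL}(\nu^{V\setminus W}\|\mu^{V\setminus W})\big].$$

Each $\mu_x$ is such a system, with the same bounds. Let $W$ be the complement of a uniformly chosen nonempty subset of $M(x)$. For $m\ge2$,
$$\mathbb P(v\in W)=\frac{2^{m-1}-1}{2^m-1}\ge\frac13.$$
Hence Assumption A holds with $\kappa=1/(3C_1)$.

## Appendix B. Proofs

We use the following inequality twice. Joint convexity and the chain rule for the divergence, applied to (2), give at each state $x$
$$
\begin{aligned}
&D_{\rm KL}\big(T_n[p',p]\,\|\,T_n[\tilde p',\tilde p]\big)\\
&\quad\le\sum_Aw_n(A)\Big[D_{\rm KL}(p^A\|\tilde p^A)+\max_{z^A}D_{\rm KL}\big(p'(\cdot|x\oplus z^A)\,\|\,\tilde p'(\cdot|x\oplus z^A)\big)\Big].
\end{aligned} \tag{10}
$$

### B.1 Proof of Proposition 1

All the distributions in (3), (4) and (7) have full support. Indeed, the term $A=\emptyset$ gives each target full support by induction. The minimizer in (4) is then unique and lies in the interior of the simplex.

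Fix $n$ and $x$, write $p^*=p^*_n(\cdot|x)$, and define
$$\Phi(\nu)=D_{\rm KL}(p^*\|\nu)+\beta\sum_dD_{\rm KL}(p^{*,d}\|\nu^d).$$
Data processing gives $\Phi(\nu)\le(1+\beta D)D_{\rm KL}(p^*\|\nu)$. Let $V_n^{(k)}$ be the maximum over $x$ of $\Phi(p_n^{(k)}(\cdot|x))$. Then $V_n^{(k)}=0$ for $n\le\ell$. Since $\bar\mu_x\ge q_{\min}^D$ pointwise,
$$V_n^{(0)}\le V_0:=(1+\beta D)D\log(1/q_{\min}).$$

Let $n>\ell$ and $k\ge1$. Write $p=p_n^{(k-1)}(\cdot|x)$, $\nu=p_n^{(k)}(\cdot|x)$, and $T$ for the target in (4). The first-order condition is
$$\frac{T(z)}{\nu(z)}+\beta\sum_d\frac{p^d(z^d)}{\nu^d(z^d)}=1+\beta\,m(x)\qquad\text{for all }z.$$
The constant on the right is found by averaging under $\nu$. Averaging under $p^*$ instead, and using $u\ge1+\log u$, gives
$$\Phi(\nu)\le D_{\rm KL}(p^*\|T)+\Phi(p)-D_{\rm KL}(p^*\|p).$$
By (7), (10) and data processing,
$$D_{\rm KL}(p^*\|T)\le(1-r_n^D)D_{\rm KL}(p^*\|p)+V_{n-1}^{(k)}.$$
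Therefore
$$V_n^{(k)}\le\theta_nV_n^{(k-1)}+V_{n-1}^{(k)},\qquad\theta_n=1-\frac{r_n^D}{1+\beta D}<1. \tag{11}$$
Induction on $n$ shows that $V_n^{(k)}\to0$.

Now let $\beta=0$ and $r_n=1-1/n$, and put $\lambda=1+2^{-D}$. For $n\ge2$, we have $\lambda\theta_n\le\min\{1-4^{-D},\,2D/n\}$. Hence
$$Q_n:=\prod_{j=2}^n(1-\lambda\theta_j)^{-1}\le C_D\,n^{2D}.$$
The array $V_0\lambda^{-k}Q_n$ satisfies (11) with equality and dominates $V_n^{(k)}$ when $k=0$ or $n\le\ell$. It therefore dominates $V_n^{(k)}$ everywhere. ∎

### B.2 Proof of Theorem 1(a)

Constants in this proof depend only on $q$. There are finitely many states and each $\mu_x$ has full support, so we may pass between $L^2(\mu_x)$ norms and maximum norms at the cost of such constants.

For $n\ge\ell$, define the relative error
$$f_n^x=p_n^*(\cdot|x)/\mu_x-1.$$
It has mean zero and is bounded by $1/q_{\min}$. Let $P_x$ be the orthogonal projection in $L^2(\mu_x)$ onto the span of the centered functions of one coordinate. Put $u_n^x=P_xf_n^x$. On functions of mean zero, $B_x=P_xB_x=B_xP_x$. The boundary model has exact marginals, so $u_\ell^x=0$.

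Set $L_n=1+\log(n/\ell)$ and
$$E_n(2)=0,\qquad E_n(m)=\ell^{-1}(\ell/n)^\gamma L_n^{m-3}\quad(m\ge3).$$
We prove by induction on $m\ge2$ that every state with at most $m$ masks satisfies
$$\|u_n^x\|\le CE_n(m),\qquad\|f_n^x\|\le C\big[(\ell/n)^2+E_n(m)\big]. \tag{12}$$
The case $m=2$ is Lemma 1. The theorem is the case $m=D$ and $n=N$, since total variation is at most $\|f_N^x\|/2$.

**The error equation.** Fix $x$ with $m\ge3$ masks and drop it from the notation. Let $n>\ell$ and $r=1-1/n$, and define
$$g^A(z)=f_{n-1}^{x\oplus z^A}(z^{M(x)\setminus A}).$$
Dividing (7) by $\mu_x(z)$ gives
$$1+f_n=\sum_Aw_n(A)(1+\Pi_Af_n)(1+g^A).$$
Separating the terms with $|A|\le1$, we obtain
$$f_n=r^mf_{n-1}+\frac{r^{m-1}}n(Bf_n+G_n)+R_n,\qquad G_n=\sum_d(1+\Pi_{\{d\}}f_n)\,g^{\{d\}}, \tag{13}$$
where
$$R_n=\sum_{|A|\ge2}w_n(A)\big[\Pi_Af_n+(1+\Pi_Af_n)g^A\big].$$

Put $H_n=(\ell/n)^2+E_n(m-1)$. The induction hypothesis and $n-1\ge n/2$ give $\|g^A\|_\infty\le CH_n$ for $A\ne\emptyset$. The sets with $|A|\ge2$ have total weight $O(n^{-2})$. Hence
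$$\|G_n\|\le CH_n,\qquad\|R_n\|\le Cn^{-2}(\|f_n\|+H_n). \tag{14}$$

The projection of $G_n$ satisfies the stronger bound
$$\|PG_n\|\le CE_n(m-1). \tag{15}$$
To see this, pair the $d$-th term of $G_n$ with a function $\varphi$ of one coordinate, and condition on $z^d$. The factor $1+\Pi_{\{d\}}f_n$ becomes a bounded constant. The factor $g^{\{d\}}$ becomes $f^y_{n-1}$, where $y=x\oplus z^d$. The function $\varphi$ is now constant or depends on one coordinate, so
$$\langle f^y_{n-1},\varphi\rangle_{\mu_y}=\langle u^y_{n-1},\varphi\rangle_{\mu_y}.$$
The induction hypothesis bounds this by $CE_n(m-1)\|\varphi\|_\infty$. Applying the bound to a fixed finite spanning set of such functions proves (15).

We now apply Lemma 2 three times. By the definition of $\gamma$, the norm of $B$ on functions of mean zero is at most $m-\gamma$.

**Step 1: a rough bound.** By (13) and (14), Lemma 2 applies to $y_n=\|f_n\|$ with $a=\gamma$ and $s_n=CH_n$. Since $\gamma\le2$, we have $H_j\le2(\ell/j)^\gamma L_j^m$. Also $\sum_{\ell<j\le n}1/j\le L_n$. Thus
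$$\|f_n\|\le C(\ell/n)^\gamma L_n^{m+1}.$$

**Step 2: the marginals.** Apply $P$ to (13). By (14), (15) and Step 1, Lemma 2 applies to $y_n=\|u_n\|$ with $a=\gamma$ and
$$s_j=C\big[E_j(m-1)+j^{-1}(\ell/j)^\gamma L_j^{m+1}\big].$$
The first term contributes at most $CE_n(m)$, and it vanishes when $m=3$. The second contributes at most
$$C(\ell/n)^\gamma\sum_{j>\ell}\frac{L_j^{m+1}}{j^2}\le\frac C\ell(\ell/n)^\gamma,$$
because $L_j^{m+1}\le C(j/\ell)^{1/2}$. Since $y_\ell=0$, we obtain $\|u_n\|\le CE_n(m)$.

**Step 3: the full error.** In (13), use $Bf_n=Bu_n$ and Step 2. Lemma 2 now applies to $y_n=\|f_n\|$ with $a=m$ and $s_j=C[(\ell/j)^2+E_j(m)]$. Since $m\ge3$ and $\gamma\le2$, the resulting bound is $C[(\ell/n)^2+E_n(m)]$. This proves (12). ∎

### B.3 Proof of Theorem 1(b) and (c)

**The example.** Choose $\alpha\in(0,1)$ with $\gamma=4\alpha/(1+\alpha)$. Let $q$ be the product of $q_\alpha$ from (1) and $D-3$ independent fair bits. Denote the first three bits by $z_1,z_2,z_3$, and set
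$$\rho=\frac{1-\alpha}{1+\alpha},\qquad\tau=\frac{1-\alpha}{1+\alpha^2}.$$
Direct calculation gives
$$\mathbb E[z_1|z_2]=\alpha+\rho z_2,\qquad\mathbb E[z_1|z_2,z_3]=\alpha+\tau z_2z_3. \tag{16}$$

Put $a=\mathbb Ez_1$, $v=\mathrm{Cov}(z_1,z_2)$ and $\sigma=\mathrm{Cov}(z_1,z_2|z_3=1)$. All three are positive. The pair $(z_1,z_2)$ has correlation $\rho$. It has correlation $\tau$ given $z_3=1$, and it is independent given $z_3=0$.

If all three bits are masked, then $\eta(x)=1+2\rho$. At any other state with a mask, $\eta(x)\le1+\tau\le1+2\rho$. Thus $\gamma(q)=2-2\rho=\gamma$. By Lemma 1(a), it suffices to prove the lower bounds for $D=3$.

**Moment equations.** Take $\beta=0$, which does not affect the limit. At the fully masked state, $p_n^{(k)}$ is exchangeable. Define the deficits
$$X_n^{(k)}=\mathbb E_qz_1-\mathbb E_{p_n^{(k)}}z_1,\qquad Y_n^{(k)}=\mathbb E_qz_1z_2-\mathbb E_{p_n^{(k)}}z_1z_2.$$
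Each is a difference of probabilities, so each is a lower bound on the total variation error. If $k=0$ or $n\le\ell$, then $X_n^{(k)}=0$ and $Y_n^{(k)}=v$.

Otherwise, write $h=1/n$, $r=1-h$, $X=X_n^{(k-1)}$, $Y=Y_n^{(k-1)}$ and $\pi=\pi_{n-1}^{(k)}\in[0,1]$. Lemma 1(b) and (16) give the following deficits for the terms of (2).

| $A$ | total weight | deficit in $z_1$ | deficit in $z_1z_2$ |
|---|---|---|---|
| $\emptyset$ | $r^3$ | $X_{n-1}^{(k)}$ | $Y_{n-1}^{(k)}$ |
| $\{1\}$ | $hr^2$ | $X$ | $(\alpha+\rho)X$ |
| $\{2\}$ | $hr^2$ | $\rho X$ | $(\alpha+\rho)X$ |
| $\{3\}$ | $hr^2$ | $\rho X$ | $a\sigma\pi+[(\alpha+\rho)^2-\alpha^2+(1-\pi)\sigma]X$ |
| $\{1,3\}$ | $h^2r$ | $X$ | $\alpha X+\tau Y$ |
| $\{2,3\}$ | $h^2r$ | $\tau Y$ | $\alpha X+\tau Y$ |
| $\{1,2\},\{1,2,3\}$ | $h^2$ | $X$ | $Y$ |

In the row $A=\{3\}$, the model's conditional mean of $z_1z_2$ is $\alpha^2$ when $z_3=0$, and it is $(\alpha+\rho)^2+(1-\pi)\sigma$ when $z_3=1$.

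All coefficients are nonnegative, so all deficits are nonnegative by induction. Summing the rows gives
$$X_n^{(k)}=r^3X_{n-1}^{(k)}+(h+2\rho hr^2)X_n^{(k-1)}+\tau h^2r\,Y_n^{(k-1)}, \tag{17}$$
$$Y_n^{(k)}\ge r^3Y_{n-1}^{(k)}+hr^2a\sigma\,\pi_{n-1}^{(k)}. \tag{18}$$

**Part (b).** Let $k\to\infty$. By (18) and Lemma 1(c),
$$n^3Y_n^*\ge(n-1)^3Y^*_{n-1}+a\sigma\ell^2.$$
Together with $Y_\ell^*=v$, this gives
$$Y_n^*\ge c_1(\ell/n)^2,\qquad c_1=\min\{v,a\sigma\}.$$
Hence $e_N^*\ge c_1\delta^2$. This already proves (b) when $N<2\ell$.

In the limit of (17), collect the terms in $X_n^*$ and multiply by $n^2/r$:
$$\Big(1-2\rho\frac{n-1}{n^2}\Big)n^2X_n^*=(n-1)^2X^*_{n-1}+\tau Y_n^*.$$
Solve this recursion from $X_\ell^*=0$ and use $(1-u)^{-1}\ge e^u$ for $0\le u<1$. We obtain
$$N^2X_N^*=\tau\sum_{j=\ell+1}^NY_j^*\prod_{i=j}^N\Big(1-2\rho\frac{i-1}{i^2}\Big)^{-1}\ge\tau e^{-2}\sum_{j=\ell+1}^NY_j^*\Big(\frac Nj\Big)^{2\rho}.$$
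If $N\ge2\ell$, keeping only the terms with $j\le2\ell$ gives
$$X_N^*\ge c\,\ell N^{-2}(N/\ell)^{2\rho}=c\,\delta^\gamma/\ell.$$
This proves (b).

**Part (c).** Let $\ell=1$. For $k=1$, equation (17) reads
$$n^3X_n^{(1)}=(n-1)^3X_{n-1}^{(1)}+\tau v(n-1),$$
so $X_n^{(1)}=\tau v(n-1)/(2n^2)$. For $k\ge2$, dropping nonnegative terms from (17) gives
$$n^3X_n^{(k)}\ge\sum_{j\le n}j^2X_j^{(k-1)}.$$
By induction, $X_n^{(k)}\ge\tau v\,2^{-k}(n-1)/n^2$, which proves (c). ∎

### B.4 Proof of Theorem 2

Choose $D=O(\epsilon^{-1}\log\epsilon^{-1})$ such that $2D(1-\epsilon/2)^D\le\epsilon/2$. For $\alpha\in(0,1)$, let
$$q=\epsilon\,\mathrm{Bern}(\alpha)^{\otimes D}+(1-\epsilon)\,\delta_{\mathbf 1}.$$
This distribution has full support and $q(\mathbf 0)\le\epsilon$. The bound for the teacher is (6).

As $\alpha\to0$, the boundary model $\bar\mu_x$ converges. At the fully masked state, its limit is $\mathrm{Bern}(1-\epsilon)^{\otimes D}$. At every other state, its limit fills all masks with the minimum of the visible bits.

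Formula (8) is valid for any boundary model. Its series converges uniformly, so for fixed $N$ the solution is continuous in the boundary model. It therefore suffices to show that the limiting boundary model gives $p_N^*(\mathbf0)\ge1-\epsilon/2$ at the fully masked state.

Revealing copies of the minimum does not change the minimum. So at states with a visible bit, the same deterministic rule solves (7) at every level. At the fully masked state, the kernel $K$ keeps $z^A$ and overwrites all other coordinates with $\min_{d\in A}z^d$. The sequence $\mathbf0$ is absorbing, so (8) gives $p_n^*(\mathbf0)\ge p_{n-1}^*(\mathbf0)$. It remains to treat $n=2$.

Here $r_2=1/2$, and (8) describes the following procedure. Draw $z\sim\mathrm{Bern}(1-\epsilon)^{\otimes D}$ and independent uniform subsets $A_1,A_2,\dots$ of the coordinates. Apply the corresponding updates until the first empty set appears.

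Let $Z$ be the initial set of zeros. Suppose that each of $A_1,\dots,A_D$ meets $Z$, and that no coordinate lies in all of them. Then at least $D$ updates take place. Each of the first $D$ writes only zeros, and every coordinate is overwritten at least once. The result is $\mathbf0$. These conditions fail with probability at most
$$D\,\mathbb E\,2^{-|Z|}+D2^{-D}=D(1-\epsilon/2)^D+D2^{-D}\le\epsilon/2.\qquad∎$$

### B.5 Proof of Theorem 3

**Part (a).** Define
$$\mathcal K_n^{(k)}(m)=\max_{x:\ m(x)=m}D_{\rm KL}\big(p_n^{(k)}(\cdot|x)\,\|\,\mu_x\big).$$
This quantity is always at most $\log(1/q_{\min})$, and it vanishes for $m\le1$ by Lemma 1.

For $n\ge2$ we have $r_n=1/2$, so $A$ is a uniform subset. The true denoiser satisfies $T_n[\mu,\mu]=\mu$. Thus (10) and Assumption A give, for $m\ge2$ and $k\ge1$,
$$\mathcal K_n^{(k)}(m)\le(1-\kappa)(1-2^{-m})\,\mathcal K_n^{(k-1)}(m)+\mathbb E\,\mathcal K_{n-1}^{(k)}(J),\qquad J\sim\mathrm{Bin}(m,\tfrac12). \tag{19}$$

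We claim that
$$\mathbb E(J/m)^s\le2^{-m}+\kappa/4. \tag{20}$$
Put $L=\log(8/\kappa)$, so that $s=8L^2$.

- If $m\ge8L$, split at $J=3m/4$ and use Hoeffding's inequality. The expectation is at most $e^{-m/8}+(3/4)^s\le\kappa/4$.
- If $m<8L$, separate the value $J=m$. The expectation is at most $2^{-m}+(1-1/m)^s\le2^{-m}+\kappa/8$.

Let $F_n^{(k)}=\max_{m\ge2}\mathcal K_n^{(k)}(m)/m^s$. For $m\ge2$,
$$(1-\kappa)(1-2^{-m})+2^{-m}+\kappa/4\le1-\kappa/2.$$
Dividing (19) by $m^s$ and using (20), we get
$$F_n^{(k)}\le(1-\kappa/2)\max\big\{F_n^{(k-1)},\,F_{n-1}^{(k)}\big\}. \tag{21}$$
Induction on $n+k$ gives
$$F_n^{(k)}\le\log(1/q_{\min})\,(1-\kappa/2)^{\min\{n-1,k\}}.$$
Taking $n=N$ and $m=D$ proves (a).

**Part (b).** Take $D'=\lfloor D/2\rfloor$ independent pairs of fair bits, where the two bits of a pair agree with probability $3/4$. Add one independent fair bit if $D$ is odd. This is a spin system with the stated bounds.

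By Lemma 1, the student generates independent pairs, each of which agrees with probability $3/4-\pi/4$, where $\pi=\pi_N^{(k)}$. Applying the Cauchy–Schwarz inequality to (9) gives
$$\frac1{\pi_n^{(k)}}\le\frac1{\pi_{n-1}^{(k)}}+\frac1{\pi_n^{(k-1)}}$$
for any value of $r_n$. The boundary values are $1$, so Pascal's rule gives
$$1/\pi\le\binom{N+k-1}k.$$

For one pair, the total variation distance is $\pi/4$. Its Hellinger affinity is therefore at most $(1-\pi^2/16)^{1/2}$. Affinities multiply over independent pairs, and total variation is at least one minus the affinity. Hence
$$e_N^{(k)}\ge1-\exp(-D'\pi^2/32).$$
If $e_N^{(k)}\le\epsilon\le1/2$, then $D'\pi^2/32\le-\log(1-\epsilon)\le2\epsilon$. Thus $1/\pi\ge\frac18\sqrt{D'/\epsilon}$, which proves (b). ∎

**Remark 1 (Inexact training).** In part (a), suppose that (3) and (5) hold only up to total variation $\xi\le1/2$ at every state. Let $h_2$ be the binary entropy. Two distributions on a set $\mathcal X$ at distance at most $\xi$ have entropies that differ by at most $\xi\log|\mathcal X|+h_2(\xi)$. Since $|\mathcal S|^D\le1/q_{\min}$, each error changes a divergence to $\mu_x$ by at most
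$$\zeta=2\xi\log(1/q_{\min})+h_2(\xi).$$

With one mask, (2) is an average of two distributions, so induction gives $\mathcal K_n^{(k)}(1)\le(n+k)\zeta$. Up to round $k$, inequality (21) therefore gains an additive term of at most $(N+k+1)\zeta$. The bound in Theorem 3(a) increases by at most $2D^s(N+k+1)\zeta/\kappa$.
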